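# Classifying the hard Boolean conjunctive queries for the guarded quantification fragments of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability in the guarded, the loosely guarded and the clique-guarded fragments is in ExpTime once the width (the arity and the number of variables) is bounded, yet query answering remains 2ExpTime-complete. We determine which queries cause the second exponential, for theories and queries without equality and constants. With every union $q$ of Boolean conjunctive queries and every $h\ge 1$ we associate a number $e_h(q)$, its *entropy*. Entailment of $q$ by a theory, at width $h+1$, is decidable in time $2^{(1+e_h(q))\cdot\mathrm{poly}}$. Conversely, at any width of at least $4h+2$ that accommodates $q$, every algorithm needs $2^{\Omega(e_h(q)-|q|)}-|q|$ steps on some guarded theory of polynomial size. This holds for each individual query. Hence a class of queries of bounded arity has its entailment problem in ExpTime at every fixed width if and only if each $e_h$ is polynomially bounded on it. For classes given by query graphs we obtain an explicit criterion that also covers datasets. At every fixed width of at least six, query answering is in ExpTime if and only if the sum of $2^{|S|}$ over the minimal separators $S$ of the graph is polynomially bounded. The results need no complexity-theoretic assumption, and no closure or computability condition on the class.

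## 1 Introduction

*Boolean conjunctive query* (BCQ) *answering* asks whether a set $\Sigma$ of sentences and a dataset $D$ entail a query $q$. For expressive ontology languages this is often exponentially harder than checking that $\Sigma\cup D$ is satisfiable. This paper addresses two problems about that gap:

- finding the property of an individual query that is responsible for it, and
- recognising that property in the graph of the query.

We consider the *guarded fragment* (GF) [2], the *loosely guarded fragment* (LGF) [5] and the *clique-guarded fragment* (CGF) [12]. Following Zheng and Schmidt [17], we call them the *guarded quantification fragments*. Their satisfiability problems are 2ExpTime-complete in general and in ExpTime at bounded width [11, 12]. Bounding the width does not help with BCQ answering, which stays 2ExpTime-complete [3, 16]. At bounded width, the second exponential therefore comes from the query.

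This is visible in the saturation procedure of [17]. Its separation rules turn an acyclic query into guarded clauses. A cyclic query leaves an inseparable remainder, which requires a special resolution rule and fresh predicate symbols during saturation. It is natural to ask which queries are expensive for every procedure. **Figure 1** compares the known answers with ours.

| Queries | Complexity at bounded width | Source |
|---|---|---|
| all | 2ExpTime-complete | [3, 16] |
| acyclic | in ExpTime | [3, 7] |
| of bounded treewidth | 2ExpTime-complete (guarded disjunctive rules) | [7] |
| any class of bounded arity, no dataset | in ExpTime at all widths iff all entropies are polynomial | Theorem 17 |
| any class of graphs, width $\ge 6$ | in ExpTime iff $\sum_S 2^{\lvert S\rvert}$ is polynomial | Theorem 22 |

**Figure 1.** Known and new results on BCQ answering for classes of queries

Our starting point is a tuple of $h$ elements in a structure that avoids $q$. We attach further small tree-like structures to the tuple for as long as $q$ stays false. We call the possible maximal outcomes *types*, and the logarithm of their number the *entropy* $e_h(q)$. A decision procedure only needs to record one type per tuple, which gives an upper bound.

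For the converse, we let a guarded theory use a tuple as a memory whose content is its type. The falsity of $q$ forces all readings of this memory to agree. The obstacle is that the types of an arbitrary query have no known structure, and a theory of polynomial size cannot list them. We overcome it with a randomness extractor, which converts the contents of two such memories into an arbitrary word.

Our contributions, all for theories and queries without equality and constants, are the following.

- A BCQ answering procedure for GF, LGF and CGF. Without a dataset, its running time at width $h+1$ is $2^{(1+e_h(q))\cdot\mathrm{poly}}$ (Theorem 10).
- An unconditional lower bound in terms of $e_h(q)$, for every algorithm and every single query, at width $4h+2$ or the arity of $q$ if that is larger (Theorem 16).
- A classification of all query classes of bounded arity, for entailment without a dataset (Theorem 17).
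- A classification of all classes of query graphs, with or without datasets, at each width of at least six (Theorem 22). Cycles and cliques are easy, cliques with one edge removed are 2ExpTime-hard, and intermediate complexities occur (Corollary 23).

**Section 2** fixes the notions and states two questions. **Section 3** introduces types, and **Section 4** uses them to answer queries. **Section 5** proves the lower bound and settles the first question. **Section 6** relates types to minimal separators and settles the second. **Sections 7** and **8** contain related work and conclusions.

## 2 Basic notions, guarded fragments and the classification problems

### Basic notions

Signatures are relational and do not contain equality. We identify a structure with its set of *facts* $P(a_1,\dots,a_r)$ when its domain is irrelevant. A *dataset* is a finite set of facts whose arguments are constants.

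A *BCQ* is the existential closure of a non-empty conjunction of atoms of positive arity whose arguments are variables. A *query* $q$ is a finite disjunction of variable-disjoint BCQs. Throughout, $n=|q|\ge 2$ is its length, which bounds its numbers of atoms and variables. A *match* of a set of atoms in a set $X$ of facts is a homomorphism into $X$. We call $X$ *$q$-free* if $X\not\models q$. Every set that maps homomorphically into a $q$-free set is $q$-free.

The *graph* $G_q$ has the variables of $q$ as vertices, two being adjacent if they occur in a common atom. A *connected choice* of $q$ is a query that keeps one connected component of each disjunct of $q$. There are at most $2^n$ connected choices. A set is $q$-free if and only if it is $q'$-free for some connected choice $q'$. For such a $q'$, a union of $q'$-free sets with disjoint elements is $q'$-free.

For a set $C$ of vertices of a graph $G$, let $\partial C$ be the set of vertices outside $C$ with a neighbour in $C$. A component $C$ of $G-S$ is *full* if $\partial C=S$. A non-empty set $S$ is a *minimal separator* if $G-S$ has at least two full components. We put
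$$s_h(G)=\sum_{S\text{ a minimal separator of }G}h^{|S|}.$$
This number is additive over disjoint unions of graphs.

We use the Helly property of tree decompositions: if finitely many elements pairwise share a bag, then one bag contains them all.

### Guarded quantification fragments

**Definition 1.** The formulas of CGF are built from $\top$, $\bot$ and constant-free atoms by $\lnot,\land,\lor,\to$ and the quantifications $\exists\bar y(\gamma\land F)$ and $\forall\bar y(\gamma\to F)$. Here $\gamma$ is a possibly empty conjunction of atoms, each of which may be preceded by existential quantifiers. Each variable of $\bar y$ must occur free together with each other free variable of $\gamma\land F$ in some conjunct of $\gamma$.

In LGF the conjuncts of $\gamma$ are atoms. In GF, $\gamma$ is a single atom that contains all free variables of $F$.

Up to moving quantifiers inside guards, this covers the constant-free formulas of the three fragments as defined in [17]. Our upper bounds are for CGF and our lower bounds are for GF.

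### The classification problems

An *instance* $(\Sigma,D,q)$ consists of a finite set $\Sigma$ of CGF sentences, a dataset $D$ and a query $q$. It asks whether $\Sigma\cup D\models q$. We write $N$ for its length. It has *width $k$* if all its predicate symbols have arity at most $k$ and every subformula of $\Sigma$ has at most $k$ free variables. The numbers $k$ and $h$ are always fixed, and constants and polynomials may depend on them.

A set of instances is *in ExpTime* if some deterministic algorithm answers each of them correctly in time $2^{\mathrm{poly}(N)}$. Nothing is required on other inputs, so the set need not be decidable.

**Question 1.** For which classes $\mathcal Q$ of queries is the problem $\Sigma\models q$, with $q\in\mathcal Q$, in ExpTime at every fixed width?

**Question 2.** For which classes $\mathcal G$ of graphs is the problem $\Sigma\cup D\models q$ in ExpTime at a fixed width, when the graphs of the disjuncts of $q$ belong to $\mathcal G$?

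## 3 From queries to types

In this section we fix $h\ge1$ and a query $q$, define the types of $q$, and show how to list them.

### Patches and types

**Definition 2.** A *patch* is a set of at most $n$ facts over the predicate symbols of $q$. Its arguments are *ports*, taken from $1,\dots,h$, and *inner elements*. Patches that differ only in the names of inner elements are identified. A patch is *tree-like* if it has a tree decomposition with bags of size at most $h+1$, one of which contains all $h$ ports.

There are $2^{\mathrm{poly}(n)}$ patches. A *hub* is a tuple $\bar p$ of $h$ distinct elements. For a patch $A$, we write $A[\bar p]$ for a copy of $A$ with $\bar p$ in place of the ports and with fresh inner elements. For a set $T$ of patches, $T[\bar p]$ is the union of the $A[\bar p]$ with $A\in T$. We call $T$ $q$-free if $T[\bar p]$ is.

A *view* of a set $X$ of facts from $\bar p$ is a set of at most $n$ facts of $X$ over the predicate symbols of $q$, read as a patch with ports $\bar p$.

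**Lemma 3.** *Let $X$ be a set of facts, $\bar p$ a hub and $A$ a patch.*

1. *If $X$ is $q$-free and $A$ is a view of $X$ from $\bar p$, then $X\cup A[\bar p]$ is $q$-free.*
2. *If $X\cup A[\bar p]\models q$, then $\{A,B\}$ is not $q$-free for some view $B$ of $X$ from $\bar p$.*

*Proof.* 1: The fresh copy maps back into $X$ by a homomorphism that fixes $\bar p$. 2: Let $B$ consist of the facts of $X$ used by a match. ∎

**Definition 4.** A *type* is an inclusion-maximal $q$-free set of tree-like patches. An *unrestricted type* is an inclusion-maximal $q$-free set of arbitrary patches. The *entropy* $e_h(q)$ is the binary logarithm of the number of types. We define $e^*_h(q)$ in the same way from unrestricted types.

For example, let $h=2$ and
$$q=\exists x\,y\,z_1\dots z_t\ \bigwedge_{i\le t}\big(E_i(x,z_i)\land F_i(y,z_i)\big).$$
For $f:\{1,\dots,t\}\to\{1,2\}$, consider the patches $L_f=\{E_i(a,f(i)) : i\le t\}$ and $R_f=\{F_i(a,f(i)):i\le t\}$, where $a$ is an inner element. A set of these patches is $q$-free exactly when it does not contain both $L_f$ and $R_f$ for any $f$. Choosing one of the two for every $f$ and extending to a type shows that $e_2(q)\ge 2^t$.

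When a patch is absent from a type, a member of the type certifies this.

**Lemma 5.** *If $T$ is a type and $A\notin T$ is a tree-like patch, then $\{A,B\}$ is not $q$-free for some $B\in T$.*

*Proof.* By maximality, $T[\bar p]\cup A[\bar p]\models q$. Lemma 3(2) gives a view $B$ of $T[\bar p]$ such that $\{A,B\}$ is not $q$-free. Joining the decompositions of the members of $T$ at the bag $\bar p$ shows that $B$ is tree-like. Then $B\in T$ by Lemma 3(1) and maximality. ∎

### Listing the types

The next lemma adapts the known method for listing the maximal independent sets of a hypergraph with small edges [10].

**Lemma 6.** *The types of $q$ can be listed in time $2^{(1+e_h(q))\mathrm{poly}(n)}$, and the unrestricted types in time $2^{(1+e^*_h(q))\mathrm{poly}(n)}$.*

*Proof.* The argument is the same in both cases. A match uses at most $n$ facts, so a set of patches is $q$-free if all its subsets of size at most $n$ are.

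We maintain a list $\mathcal L$ of types, initially empty. A *candidate* is either a set of at most $n$ patches or, for some $T_0,\dots,T_n\in\mathcal L$, the set of patches that lie in at least $n$ of the $T_j$. While some candidate is $q$-free and contained in no member of $\mathcal L$, we extend it greedily to a type and add that type to $\mathcal L$.

Suppose that a type is missing from $\mathcal L$. Take a minimal $q$-free set $I$ that is contained in no member of $\mathcal L$. If $|I|\le n$, then $I$ is a candidate. Otherwise choose distinct $A_0,\dots,A_n\in I$ and members $T_j\supseteq I\setminus\{A_j\}$ of $\mathcal L$. Their candidate includes $I$, so it is contained in no member of $\mathcal L$. Any $n$ of its patches lie in a common $T_j$, so it is $q$-free. In both cases the procedure continues.

If there are $\mu$ types, the total time is $\mu^{O(n)}2^{\mathrm{poly}(n)}$. ∎

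## 4 Answering BCQs by means of types

We consider instances of width $k=h+1$ and treat two variants at once. In the *restricted variant*, $D=\emptyset$ and all patches are tree-like. In the *unrestricted variant*, $D$ and the patches are arbitrary, and "type" means "unrestricted type".

### From formulas to rules

A *universal rule* is a sentence $\forall\bar x(\beta\to\psi)$ in which $\psi$ is quantifier-free, $\beta$ is a conjunction of atoms, and any two distinct variables occur together in an atom of $\beta$. An *existential rule* is a sentence $\forall\bar x(P(\bar x)\to\exists y\,P'(\bar x,y))$ with $|\bar x|\le h$.

**Lemma 7.** *In polynomial time, $\Sigma$ can be replaced by a set of universal and existential rules over symbols of arity at most $k$, without changing the answer to the instance.*

*Proof.* We use formula renaming. Put $\Sigma$ into negation normal form, keeping the guards, and drop vacuous quantifiers. For each subformula $F(\bar x)$ take a fresh symbol $P_F$. Assert the nullary $P_F$ for each $F\in\Sigma$, and add the following rules.

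- If $F$ is a literal, $\top$ or $\bot$, add $P_F(\bar x)\to F$.
- If $F$ is $F_1\land F_2$ or $F_1\lor F_2$, let $P_F$ imply the same combination of $P_{F_1}$ and $P_{F_2}$.
- If $F=\exists y\,F'$, add $P_F(\bar x)\to\exists y\,P_{F'}(\bar x,y)$. Existential quantifiers are treated one at a time. Since $F'$ has at most $k$ free variables, $|\bar x|\le h$.
- If $F=\forall\bar y(\gamma\to F')$, replace each conjunct $\exists\bar z\,A(\bar z,\bar u)$ of $\gamma$ by a fresh atom $P_A(\bar u)$, obtaining $\gamma'$. Add the rules $A(\bar z,\bar u)\to P_A(\bar u)$ and $P_F(\bar x)\land\gamma'\to P_{F'}$. The last one is a universal rule by Definition 1.

A model of $\Sigma$ expands to a model of the rules by interpreting each fresh symbol as the formula that it names. Conversely, by induction on $F$, the rules entail $P_F\to F$. ∎

From now on, $\Sigma$ is a set of such rules.

### Mosaics

**Definition 8.** A *mosaic* on a finite set $W$ of at least $h+1$ elements consists of a structure $M$ with domain $W$ and a type $T_{\bar p}$ for every hub $\bar p$ in $W$, such that

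1. $M$ satisfies the universal rules, and
2. for every hub $\bar p$ in $W$, every view from $\bar p$ of the set $X=M\cup\bigcup_{\bar p'}T_{\bar p'}[\bar p']$ belongs to $T_{\bar p}$.

The mosaic is *small* if $|W|=h+1$.

The set $X$ is $q$-free, since otherwise the image of a match would be a member of a type.

Let $\mathcal M$ be a set of small mosaics, taken up to renaming of elements. A mosaic is *served by* $\mathcal M$ if the following holds for every existential rule $P(\bar x)\to\exists y\,P'(\bar x,y)$ and every fact $P(\bar a)$ of the mosaic. There are a hub $\bar p$ in $W$ that contains the elements of $\bar a$, and a member of $\mathcal M$ on $\bar p\cup\{b\}$ with $b\notin W$, such that this member contains $P'(\bar a,b)$ and the two mosaics agree on $T_{\bar p}$ and on all facts over $\bar p$, including nullary facts.

Let $W_0$ consist of the constants of $D$ and $h+1$ further elements. A *root mosaic* is a mosaic on $W_0$ whose structure includes $D$.

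**Lemma 9.** *$\Sigma\cup D\not\models q$ if and only if some set $\mathcal M$ of small mosaics serves all its members and some root mosaic.*

*Proof.* ($\Leftarrow$) Start from the root mosaic and repeatedly attach, as children, the members of $\mathcal M$ that serve a mosaic, each with a fresh element $b$. This gives a tree of mosaics. Write $W_t$, $M_t$ and $X_t$ for the data at node $t$, and let $\mathfrak B$ be the union of the $M_t$.

The sets $W_t$ form a tree decomposition of $\mathfrak B$. Adjacent mosaics agree on their common elements, so $\mathfrak B$ induces $M_t$ on $W_t$. By the Helly property, an assignment that satisfies the body of a universal rule takes its values in one $W_t$. Hence the universal rules hold in $\mathfrak B$. The existential rules and $D$ hold by construction.

Let $Y$ be a set of at most $n$ facts over the symbols of $q$, taken from nodes at most $d$ levels below a node $t$. We show by induction on $d$ that $Y$ maps into $X_t$ by a homomorphism that fixes $W_t$. Split $Y$ into a subset of $M_t$ and sets $Y_u$ from the subtrees of the children $u$ of $t$. Let $\bar p$ be the hub shared by $t$ and $u$. By induction, $Y_u$ maps into $X_u$ with $\bar p$ fixed. Its image is a view of $X_u$ from $\bar p$ and so belongs to $T_{\bar p}$. Thus $Y_u$ maps into $T_{\bar p}[\bar p]\subseteq X_t$ with $\bar p$ fixed. The elements of $Y_u$ outside $\bar p$ occur only in the subtree of $u$, so these maps combine.

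At the root, $X_t$ is $q$-free. Therefore $\mathfrak B$ is $q$-free.

($\Rightarrow$) Let $\mathfrak A$ be a $q$-free model of $\Sigma\cup D$. We build a tree of bags and a map $\pi$ from their elements to $\mathfrak A$. On every bag we take exactly the facts whose image under $\pi$ holds in $\mathfrak A$. The root bag is $W_0$. On it, $\pi$ sends constants to their interpretations and is otherwise arbitrary. For every bag, existential rule and fact $P(\bar a)$ of the bag to which the rule applies, choose a hub $\bar p$ in the bag that contains the elements of $\bar a$. Add a child bag $\bar p\cup\{b\}$, where $b$ is fresh and $\pi(b)$ is a witness in $\mathfrak A$.

Every bag satisfies the universal rules, because they are equality-free. The union $\mathfrak B$ of the bags is $q$-free, because $\pi$ is a homomorphism.

By Zorn's lemma, there is a maximal family of sets $T_{\bar p}$ of patches, indexed by the hubs that lie in a bag, such that
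$$X^*=\mathfrak B\cup\bigcup_{\bar p}T_{\bar p}[\bar p]$$
is $q$-free. In the restricted variant all bags have size $h+1$, and the decomposition of each patch can be attached to a bag containing its hub. So in that variant all views of $X^*$ from these hubs are tree-like. In both variants, Lemma 3(1) and maximality now show that every view of $X^*$ from $\bar p$ belongs to $T_{\bar p}$.

If $A\notin T_{\bar p}$, then $X^*\cup A[\bar p]\models q$ by maximality. By Lemma 3(2), $T_{\bar p}\cup\{A\}$ is not $q$-free. Hence $T_{\bar p}$ is a type, and every bag carries a mosaic. Take for $\mathcal M$ the mosaics of the non-root bags. ∎

This yields the upper bound.

**Theorem 10.** *Let $h\ge1$. Instances of width $h+1$ can be decided in time $2^{(1+e_h(q))\,\mathrm{poly}(N)}$ if $D=\emptyset$, and in time $2^{(1+e^*_h(q))\,\mathrm{poly}(N)}$ in general.*

*Proof.* List the $\mu$ types by Lemma 6. On a set of at most $|W_0|$ elements there are at most $2^{\mathrm{poly}(N)}\mu^{|W_0|^h}$ choices of a structure and of types. Definition 8 can be checked for each choice in time $2^{\mathrm{poly}(N)}$. Start with all small mosaics and repeatedly delete one that the current set does not serve. This leaves the greatest set that serves all its members. By Lemma 9, it remains to test whether this set serves a root mosaic. ∎

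## 5 Lower bounds for individual queries

We show that a guarded theory can store information in the types of any query. In this section all datasets are empty, and $q$ has arity at most the fixed width $k$.

### Register programs

It is convenient to describe guarded sentences as programs. A *register program* $\Pi$ with $R$ registers has the bit strings of some length as its *states*. It is given by an initial state and by a Boolean circuit that defines a ternary relation $\delta$ on states. A field of each state names one *instruction*, which is $\mathsf{skip}$, or $\mathsf{new}(i)$, or $\mathsf{add}(P,i_1,\dots,i_a)$ for a symbol $P$ of $q$.

A *run* is an infinite binary tree in which each node carries a state and an $R$-tuple of elements, subject to the following conditions.

1. The root carries the initial state and $R$ distinct elements.
2. The states of a node and its two children are related by $\delta$.
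3. A child inherits the tuple of its parent. If its instruction is $\mathsf{new}(i)$, the $i$-th entry is replaced by an element created for that node.

A node with tuple $\bar a$ and instruction $\mathsf{add}(P,i_1,\dots,i_a)$ produces the $P$-fact whose arguments are the entries $i_1,\dots,i_a$ of $\bar a$. The *output* of the run is the set of all facts produced.

An alternating Turing machine with polynomial space, whose steps may carry these instructions, translates in polynomial time into a register program. Its configurations are the states. Guesses are choices in $\delta$, and universal steps use the two children. An unused child or a branch that has succeeded idles forever, and a failing configuration has no successors. Runs then correspond to computation trees without a failing branch.

**Lemma 11.** *Let $R+2\le k$. From $\Pi$ one can compute in polynomial time a set $\Sigma_\Pi$ of GF sentences of width $k$ such that $\Sigma_\Pi\not\models q$ if and only if some run of $\Pi$ has a $q$-free output.*

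*Proof.* Fresh unary symbols let an element $u$ store its own state, the states of two children, and the gate values of the circuit. We use quantifier-free formulas with the following meanings.

- $\mathit{init}(u)$: the state of $u$ is initial.
- $\mathit{step}(u)$: the gate values are correct and the three states are related by $\delta$.
- $\iota(u)$: the instruction of $u$ is $\iota$.
- $\mathit{copy}_j(u,v)$: the state of $v$ is the $j$-th child state stored at $u$.

With $\bar x=x_1,\dots,x_R$ and fresh symbols $\mathit{Node}$ and $\mathit{Next}$, the set $\Sigma_\Pi$ consists of $\exists\bar x u(\mathit{Node}(\bar x,u)\land\mathit{init}(u))$ and
$$\begin{aligned}\forall\bar xu\Big(\mathit{Node}(\bar x,u)\to{}&\mathit{step}(u)\land\bigwedge_{\iota=\mathsf{add}(P,i_1,\dots,i_a)}\big(\iota(u)\to P(x_{i_1},\dots,x_{i_a})\big)\\&\land\bigwedge_{j=1,2}\exists v\big(\mathit{Next}(\bar x,u,v)\land\mathit{copy}_j(u,v)\land\mathit{move}(\bar x,v)\big)\Big),\end{aligned}$$
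where $\mathit{move}(\bar x,v)$ is
$$\Big(\big(\textstyle\bigwedge_i\lnot\,\mathsf{new}(i)(v)\big)\to\mathit{Node}(\bar x,v)\Big)\land\bigwedge_i\Big(\mathsf{new}(i)(v)\to\exists x_i\,\mathit{Node}(\bar x,v)\Big).$$

A run gives a model whose domain consists of its nodes and elements. In it, $\mathit{Node}(\bar a,u)$ holds if $\bar a$ is the tuple of $u$, and $\mathit{Next}(\bar a,u,v)$ holds if in addition $v$ is a child of $u$. The symbols of $q$ are interpreted by the output.

Conversely, given a model, follow the existential quantifiers from the first sentence onwards. This builds a run top-down. Sending each created element to its witness in the model is a homomorphism from the output to the model. So the output is $q$-free if the model is. ∎

### Reading a hub

Fix $\ell$, polynomial in $n$, such that every tree-like patch has a *code* of $\ell$ bits. A code lists the patch together with a tree decomposition whose bags have size at most $h+1$ and whose root bag contains the ports. Every other string of $\ell$ bits is taken to be a code of the empty patch. We write $A_z$ for the patch with code $z$. The *vector* of a type $T$ has length $2^\ell$, and its bit $z$ is 1 if and only if $A_z\in T$. Distinct types have distinct vectors.

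A branch of a program with at least $h+1$ registers can *attach* $A_z$ to a hub $\bar p$ held in its registers. It descends the decomposition universally and keeps the current bag in its registers. It creates each inner element at the topmost bag containing it, and adds the facts of each bag. This puts a copy $A_z[\bar p]$ into the output.

A branch can end by *claiming* a value for bit $z$ of a hub $\bar p$:

> **Claim 1.** Attach $A_z$ to $\bar p$.
>
> **Claim 0.** Guess a code $z'$ and a match of a disjunct of $q$ in $A_z[\bar p]\cup A_{z'}[\bar p]$. Fail if the guess is not a match. Otherwise attach $A_{z'}$ to $\bar p$.

Claims have two properties.

- **(C1)** In a run with $q$-free output, no bit of a hub is claimed to be both 0 and 1. Otherwise the output would contain copies of $A_z$ and $A_{z'}$ on the same hub.
- **(C2)** A claim that agrees with the vector of a type $T$ can be made by attaching a member of $T$. For the value 0 this is Lemma 5.

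### Simulating long computations

**Definition 12.** A *decoder of rank $r$* is an algorithm that receives a query $q$, a number $1\le m\le2^\ell$, $r$ vectors of length $2^\ell$, and a *seed* whose length is a fixed polynomial in $n$. It runs in time $2^{\mathrm{poly}(n)}$ and returns a pair $(t,i)$ of $m$-bit numbers. It is *onto for $(q,m)$* if there is a connected choice $q'$ of $q$ such that every pair is returned for some seed and the vectors of some $q'$-free types.

Below, a *machine* is a deterministic Turing machine with a single one-way infinite tape.

**Lemma 13.** *Fix a decoder of rank $r$ and let $k\ge2rh+2$. From $q$, the number $m$ in binary, a machine $M$ and a word $w$, one can compute in polynomial time a set $\Sigma$ of GF sentences of width $k$ with the following property. If the decoder is onto for $(q,m)$ and $|w|\le2^m$, then $\Sigma\not\models q$ if and only if $M$ accepts $w$ in fewer than $2^m$ steps.*

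*Proof.* We check the computation table of $M$ backwards, as in [8]. The *content* of a cell includes the state of $M$ if the head is there, and a halting configuration repeats. The content of cell $i$ at time $t>0$ is determined by the contents of cells $i-1,i,i+1$ at time $t-1$. For $t<2^m$ we may take positions modulo $2^m$, since the head never wraps around.

The program has $2rh$ registers, divided into two *banks* of $r$ hubs each. It proceeds in rounds. In a round one bank is current, and the state holds a seed $y$ and a content $\sigma$. The vectors of the current hubs, together with $y$, decode to a pair $(t,i)$. The round *asserts* that cell $i$ has content $\sigma$ at time $t$. The first round uses a guessed seed and a guessed content containing the accepting state.

> **Round.** Choose one of the following.
>
> 1. Test that $t=0$ and that $\sigma$ is the initial content of cell $i$.
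> 2. Guess contents $\sigma_{-1},\sigma_0,\sigma_1$ that yield $\sigma$, and branch universally on $d\in\{-1,0,1\}$. Fill the other bank with new elements and guess a seed $y'$. Then branch universally again. One branch tests that $t>0$ and that the other bank and $y'$ decode to $(t-1,\ i+d\bmod 2^m)$. The second branch starts a round with the other bank, $y'$ and $\sigma_d$.

The numbers $t$ and $i$ are too long to be kept in a state, so we must explain the tests. Each test is a deterministic computation of exponential length. Its input consists of polynomially many bits known to the program and the vectors of at most $2r$ hubs. The program checks the table of that computation by the same backward method. Here times and positions have polynomially many bits and are kept in the state. When a branch reaches time 0 at a cell that holds a bit of a vector, it claims the required value for that bit.

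The program uses polynomial space. Let $\Sigma$ be the set given by Lemma 11.

Suppose that some run has a $q$-free output. Give each hub of the run the vector whose 1-bits are those claimed to be 1. By (C1), all claims in the run are true of these vectors. Hence every tested statement is true. By induction on $t$, the assertion of every round is true. The first round shows that $M$ accepts $w$ at a time less than $2^m$.

Conversely, suppose that $M$ accepts in time, and let $q'$ be as in Definition 12. Let the program make only true assertions. For the first bank, and whenever a bank is filled, choose a seed and $q'$-free types for its hubs that decode to the required pair. All tests can then be passed with claims that agree with these types. By (C2), only members of the chosen type are attached to each hub. The output is a union of sets with disjoint elements, one for each hub $\bar p$, and each set maps homomorphically into $T[\bar p]$ for a $q'$-free type $T$. So the output is $q'$-free and hence $q$-free. ∎

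We say that an algorithm *needs $B$ steps* on an instance if it does not return the correct answer in fewer than $B$ steps.

**Lemma 14.** *Fix a decoder of rank $r$, a width $k\ge2rh+2$ and an algorithm $\mathbb A$. There is a constant $c$ with the following property. Whenever the decoder is onto for $(q,m)$, there is a set $\Sigma$ of GF sentences of width $k$ and length at most $n^c$ such that $\mathbb A$ needs $2^{m/c}-n$ steps on $(\Sigma,\emptyset,q)$.*

*Proof.* Let $M$ be the following machine. On input $w=\langle M',q,m\rangle$, it computes the set $\Sigma$ of Lemma 13 for $q,m,M',w$. It runs $\mathbb A$ on $(\Sigma,\emptyset,q)$ and accepts if and only if $\mathbb A$ answers that $\Sigma\models q$.

Take $w=\langle M,q,m\rangle$. Since $m\le2^\ell$, there is a constant $c$ such that $w$ and $\Sigma$ have length at most $n^c$, and such that $M$ halts within $(\tau+n)^c$ steps if $\mathbb A$ halts in $\tau$ steps.

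Suppose that $\mathbb A$ halts in $\tau<2^{m/c}-n$ steps. Then $|w|\le 2^m$, and $M$ halts in fewer than $2^m$ steps. By Lemma 13, $M$ accepts $w$ if and only if $\Sigma\not\models q$. By the definition of $M$, the answer of $\mathbb A$ is wrong. ∎

### A decoder for all queries

We use the extractors of Guruswami, Umans and Vadhan [14, Theorem 1.5] in the following form. For all $1\le j\le L/2$ there is a function
$$\mathrm{Ext}:\{0,1\}^L\times\{0,1\}^{O(\log L)}\to\{0,1\}^j,$$
computable uniformly in time polynomial in $L$, with this property. If $x$ is uniform on a set of at least $2^{2j}$ vectors and $y$ is an independent uniform seed, then $\mathrm{Ext}(x,y)$ is within statistical distance $1/4$ of the uniform distribution. In particular, it takes at least three quarters of all possible values.

**Lemma 15.** *There is a decoder of rank 2 that is onto for $(q,m)$ whenever $4m\le e_h(q)-n$.*

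*Proof.* Take $L=2^\ell$ and $j=2m$. If $4m>L$, the decoder returns an arbitrary pair. Since $e_h(q)\le L$, this case is excluded by the hypothesis. Otherwise, on vectors $x_1,x_2$ and seed $(y_1,y_2)$, it returns the bitwise sum $\mathrm{Ext}(x_1,y_1)\oplus\mathrm{Ext}(x_2,y_2)$.

Every type is $q'$-free for one of at most $2^n$ connected choices. So for some $q'$, at least $2^{e_h(q)-n}\ge2^{4m}$ types are $q'$-free. Let $V$ be the set of values of $\mathrm{Ext}$ on their vectors. It contains more than half of $\{0,1\}^{2m}$. For every word $v$ of length $2m$, the sets $V$ and $v\oplus V$ therefore intersect. Hence $v$ is a sum of two members of $V$. ∎

**Theorem 16.** *Let $h\ge1$ and $k\ge4h+2$. For every algorithm $\mathbb A$ there is a constant $c$ with the following property. For every query $q$ of arity at most $k$, there is a set $\Sigma$ of GF sentences of width $k$ and length at most $|q|^c$ such that $\mathbb A$ needs*
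$$2^{(e_h(q)-|q|)/c}-|q|$$
*steps to decide whether $\Sigma\models q$.*

*Proof.* Put $m=\lfloor(e_h(q)-n)/4\rfloor$. If $m<1$, the bound is vacuous for $c\ge4$. Otherwise $m\ge(e_h(q)-n)/8$, and we apply Lemmas 14 and 15. ∎

We can now answer Question 1.

**Theorem 17.** *For every class $\mathcal Q$ of queries of bounded arity, the following are equivalent.*

1. *For every $k$, the instances $(\Sigma,\emptyset,q)$ of width $k$ with $q\in\mathcal Q$ are in ExpTime.*
2. *For every $h$, the entropy $e_h(q)$ is bounded on $\mathcal Q$ by a polynomial in $|q|$.*

*This holds whether $\Sigma$ ranges over GF, LGF or CGF.*

*Proof.* Theorem 10 shows that 2 implies 1. For the converse, given $h$, let $k$ be at least $4h+2$ and at least the arity of $\mathcal Q$. Apply Theorem 16 to an exponential-time algorithm for width $k$. The resulting instances have length polynomial in $n$. So $2^{(e_h(q)-n)/c}-n\le2^{\mathrm{poly}(n)}$ for all $q\in\mathcal Q$, which bounds $e_h(q)$ polynomially. ∎

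## 6 Separating queries along minimal separators

We now show that, up to a polynomial factor, $1+s_h(G)$ is the largest value of $1+e_h(q)$ and of $1+e_h^*(q)$ over the queries with graph $G$.

### Bounding the entropy from above

Let $G=G_q$. A *block* is a connected component of $G$ or a full component of a minimal separator. For a block $C$, let $q_C$ be the set of atoms of $q$ that have a variable in $C$. All their variables lie in $C\cup\partial C$.

Fix a hub $\bar p$. The *profile* of a set $T$ of patches consists of

- the facts of $T[\bar p]$ whose arguments all lie in $\bar p$, and
- the pairs $(C,f)$, where $C$ is a block and $f:\partial C\to\bar p$ extends to a match of $q_C$ in $T[\bar p]$.

**Lemma 18.** *Let $T_1$ and $T_2$ have the same profile, and let $X_1=T_1[\bar p]$ and $X_2=T_2[\bar p]$ have disjoint inner elements. Let $C$ be a block and $g$ a match of $q_C$ in $X_1\cup X_2$ with $g(\partial C)\subseteq\bar p$. Then the restriction of $g$ to $\partial C$ extends to a match of $q_C$ in $X_1$, and to one in $X_2$.*

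*Proof.* We use induction on $|C|$. Since the profiles are equal, it suffices to find one of the two matches.

An *island* is a connected component of the subgraph induced by the variables that $g$ sends outside $\bar p$. An island $K$ lies in $C$ and satisfies $g(\partial K)\subseteq\bar p$. Its image consists of inner elements of just one of $X_1,X_2$, which we call its *side*. If there is no island, then $g$ is already a match in $X_1$. Otherwise we choose a set $Z$ and a *target side* as follows.

- (a) If some island $Z$ has $\partial C\subseteq\partial Z$, take this island and its side.
- (b) Otherwise $\partial C$ is non-empty and so is a minimal separator. Let $Z$ be one of its full components other than $C$, and take the side $X_1$.

In both cases $Z$ is connected, and every vertex of $\partial C$ has a neighbour in $Z$.

Let $K$ be an island that is not on the target side. Then $K\cup\partial K$ is disjoint from $Z$. Let $Q$ be the component of $G-(K\cup\partial K)$ that contains $Z$, and put $S=\partial Q$. Then $S\subseteq\partial K$. Let $C'$ be the component of $G-S$ that contains $K$. The sets $C'$ and $Q$ are distinct components of $G-S$, both with boundary $S$. Hence $C'$ is a block, and $g(\partial C')\subseteq\bar p$.

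Every vertex of $\partial C$ has a neighbour in $Z\subseteq Q$, so it lies in $Q\cup S$. Thus the connected set $C'$ avoids $\partial C$. Since it meets $C$, we have $C'\subseteq C$. The inclusion is proper. In case (a), $C'$ misses $Z\subseteq C$. In case (b), $C'=C$ would give $\partial C=S\subseteq\partial K$, which is excluded.

By the induction hypothesis, we can change $g$ on $C'$ alone so that it matches $q_{C'}$ in the target side. The result is again a match of $q_C$ with the same values on $\partial C$. It sends fewer variables to inner elements of the other side.

Our choice of $Z$ remains valid for the new match. Islands outside $C'$ are unchanged, which settles case (a). Every new island lies in $C'$, so its boundary lies in $C'\cup S$. In case (b) this set does not include $\partial C$, because $\partial C$ is disjoint from $C'$ and $\partial C\not\subseteq S$.

We repeat the step until all islands are on the target side. Each atom is then mapped to a fact of that side or to a fact over $\bar p$, and the latter belongs to both sides. ∎

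**Lemma 19.** *If $q$ has arity at most $k$, then $e_h(q)$ and $e_h^*(q)$ are at most $n\,(h^k+1+s_h(G_q))$.*

*Proof.* Let $T_1$ and $T_2$ be two types, or two unrestricted types, with the same profile. Suppose that a disjunct of $q$ has a match in $X_1\cup X_2$. Lemma 18, applied to each of its connected components, gives a match in $X_1$, which is impossible. So $T_1\cup T_2$ is $q$-free, and $T_1=T_2$ by maximality.

It remains to count the possible entries of a profile. There are at most $nh^k$ facts over $\bar p$ and at most $n$ components of $G_q$. Each minimal separator $S$ has at most $n$ full components and $h^{|S|}$ maps to $\bar p$. ∎

### Bounding the entropy from below

For a non-empty graph $G$, let $q_G$ be the BCQ with an atom $U_v(v)$ for every vertex $v$ and an atom $E_{uv}(u,v)$ for every edge $uv$. All its predicate symbols are distinct, and its graph is $G$. Put $n=|q_G|$.

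**Lemma 20.** *We have $e_h(q_G)\ge s_h(G)/n^3$. Moreover, there is a decoder of rank 1 that is onto for $(q_G,m)$ whenever $2m\le s_h(G)/n^3$.*

*Proof.* We may assume that $s_h(G)>0$. Fix vertices $a,b$ and a number $j$. An *address* is a pair $\alpha=(S_\alpha,f_\alpha)$ such that

- $S_\alpha$ is a minimal separator with distinct full components $A_\alpha\ni a$ and $B_\alpha\ni b$,
- $|A_\alpha|=j$, and
- $f_\alpha$ maps $S_\alpha$ to the ports.

Each of the $s_h(G)$ pairs $(S,f)$ is an address for some triple $(a,b,j)$. We choose the first triple with the largest number of addresses. This number is at least $s_h(G)/n^3$. Let $q'$ be the component of $q_G$ that contains $a$, and hence also $b$.

Let $L_\alpha$ be the image of the atoms with a variable in $A_\alpha$ under the map that sends all of $A_\alpha$ to one inner element $l_\alpha$ and agrees with $f_\alpha$ on $S_\alpha$. Define $R_\alpha$ and $r_\alpha$ in the same way from $B_\alpha$. Let $O$ be the set of one-fact patches obtained by mapping into the ports an atom that contains neither $a$ nor $b$. All these patches are tree-like. For sets $I,J$ of addresses, put
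$$T(I,J)=O\cup\{L_\alpha:\alpha\in I\}\cup\{R_\beta:\beta\in J\}.$$

If $\alpha\in I\cap J$, then $T(I,J)$ is not $q_G$-free. Indeed, send $A_\alpha$ to $l_\alpha$ and $B_\alpha$ to $r_\alpha$, use $f_\alpha$ on $S_\alpha$, and send all other variables to port 1.

Conversely, let $g$ be a match of $q'$ in $T(I,J)[\bar p]$. The atom $U_a(a)$ forces $g(a)=l_\alpha$ for some $\alpha\in I$. The only facts containing $l_\alpha$ are those of $L_\alpha$, in which each predicate symbol occurs at most once. Since $A_\alpha$ is connected and full, $g$ sends $A_\alpha$ to $l_\alpha$ and agrees with $f_\alpha$ on $S_\alpha$. In the same way, starting from $b$, we find $\beta\in J$ such that $g$ agrees with $f_\beta$ on $S_\beta$.

As $g$ sends $S_\beta$ to ports, $A_\alpha$ avoids $S_\beta$. It is connected and contains $a$, so $A_\alpha\subseteq A_\beta$. Both sets have size $j$ and are therefore equal. Then $S_\alpha=S_\beta$ and $f_\alpha=f_\beta$, so $\alpha=\beta\in I\cap J$.

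For each set $I$ of addresses, with complement $J$, extend $T(I,J)$ to a type $T_I$. Then $L_\alpha\in T_I$ if and only if $\alpha\in I$, which proves the bound on the entropy. The patches in $O$ satisfy all components of $q_G$ other than $q'$, so every $T_I$ is $q'$-free.

The decoder finds the triple and its addresses by exhaustive search. For each of the first $2m$ addresses $\alpha$, it returns the bit of its vector at the first code of $L_\alpha$. The types $T_I$ produce all words of length $2m$. ∎

### Classifying query graphs

**Theorem 21.** *Let $h\ge1$.*

1. *Instances $(\Sigma,D,q)$ of width $h+1$ can be decided in time $2^{(1+s_h(G_q))\,\mathrm{poly}(N)}$.*
2. *For every algorithm $\mathbb A$ there is a constant $c$ with the following property. For every non-empty graph $G$, with $n=|q_G|$, there is a set $\Sigma$ of GF sentences of width $2h+2$ and length at most $n^c$ such that $\mathbb A$ needs $2^{s_h(G)/(cn^3)}-n$ steps on $(\Sigma,\emptyset,q_G)$.*

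*Proof.* 1: By Theorem 10 and Lemma 19.

2: Put $m=\lfloor s_h(G)/(2n^3)\rfloor$. If $m=0$, the bound is vacuous for $c\ge2$. Otherwise $m\ge s_h(G)/(4n^3)$, and we apply Lemmas 14 and 20. ∎

This answers Question 2 for every width of at least six.

**Theorem 22.** *Let $k\ge6$ and let $\mathcal G$ be any class of graphs. The instances of width $k$ in which all disjuncts of the query have graphs in $\mathcal G$ are in ExpTime if and only if*
$$s_2(G)=\sum_{S\text{ a minimal separator of }G}2^{|S|}$$
*is bounded on $\mathcal G$ by a polynomial in the number of vertices of $G$. This holds for each of GF, LGF and CGF, with or without datasets, and for single BCQs as well as unions.*

*Proof.* We have $s_{k-1}(G)\le s_2(G)^k$, and $s_{k-1}$ is additive over the disjuncts. So the condition is sufficient by Theorem 21(1). It is necessary by Theorem 21(2) with $h=2$, which uses a single BCQ, GF sentences and no dataset. ∎

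**Corollary 23.** *At every fixed width $k\ge6$, BCQ answering is*

1. *in ExpTime for cycles, for cliques, and for every class of graphs whose minimal separators have bounded size;*
2. *2ExpTime-complete for the graphs $K_{2,t}$, and for cliques with one edge removed;*
3. *neither in ExpTime nor 2ExpTime-hard for the graphs that consist of $K_{2,t}$ and $\lceil2^{\sqrt t}\rceil$ isolated vertices.*

*Proof.* 1: There are polynomially many vertex sets of bounded size. Cliques have no minimal separator, and those of cycles have size two.

2: Membership follows from Theorem 21(1), since $s_{k-1}(G_q)\le k^n$. Both families contain, for each $t\ge1$, a graph with $t+2$ vertices and a minimal separator of size $t$. Let $M$ decide a language within $2^{2^{p(|w|)}}$ steps, for a polynomial $p$. Choose $t$, polynomial in $|w|$, such that $m=\lfloor2^t/(2n^3)\rfloor$ exceeds $2^{p(|w|)}+|w|$. Lemmas 13 and 20 with $h=2$ reduce the language to non-entailment, and 2ExpTime is closed under complement.

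3: On a graph of this class with $\nu$ vertices, $s_2$ and $s_{k-1}$ are both $\nu^{\Theta(\log\nu)}$. Theorem 22 excludes ExpTime. Theorem 21(1) gives time $2^{N^{O(\log N)}}$, so the time hierarchy theorem excludes 2ExpTime-hardness under polynomial-time reductions. ∎

**Remark 24.** Theorem 17 is finer than Theorem 22, even for queries that are cores. Take a transitive tournament on $t\ge3$ variables over one binary symbol, and remove the atom from the first variable to the last. This BCQ is a core, since it has no directed cycle and contains a directed Hamiltonian path. Its graph is a clique with one edge removed. Nevertheless $e_h=0$ for $t\ge h+3$. A patch with a loop satisfies the query, whereas all loop-free tree-like patches together contain no clique of size $h+2$, so they form the only type. Without datasets, these queries are therefore in ExpTime at every fixed width.

## 7 Related work

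### BCQ answering for guarded logics

Lutz [16] proved 2ExpTime-hardness for the description logic $\mathcal{ALCI}$, using a purpose-built query to compare exponentially long configurations. Bárány, Gottlob and Otto [3] proved 2ExpTime-completeness for GF by replacing the query with exponentially many acyclic ones. Bourhis, Morak and Pieris [7] studied acyclic queries and queries of bounded treewidth under guarded disjunctive rules. These hardness proofs choose their own query. Section 5 keeps the idea that the query transfers information between configurations, but it works with whichever query is given. Amarilli and Benedikt [1] obtain finer bounds for guarded Horn rules by restricting the rules.

Zheng and Schmidt [17] separate query clauses by removing ears, and handle the remaining indecomposable chained-only clauses by top-variable resolution. Their separation rules led us to Question 2. Cycles, cliques and cliques with one edge removed all give clauses of that remaining kind, and Corollary 23 shows that their costs differ by an exponential.

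### Classifying classes of queries

Grohe [13] characterised the recursively enumerable query classes of bounded arity that can be evaluated in polynomial time, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$. Barceló et al. [4] proved a related classification of fixed-parameter tractability under guarded Horn rules. In both results the criterion is treewidth up to equivalence. Our criterion is incomparable with bounded treewidth, as cliques and the graphs $K_{2,t}$ show. We know of no earlier characterisation of ExpTime query answering for guarded theories that covers arbitrary classes of queries or of graphs.

### Techniques

Mosaic elimination is a standard decision method for guarded logics. Our types are finite descriptions of tuples in existentially closed structures with forbidden patterns, as studied by Cherlin, Shelah and Shi [9]. Hubička and Nešetřil [15] cut forbidden structures along minimal separators to construct universal structures, and Lemma 18 rests on the same idea. Blocks are the basis of the treewidth algorithm of Bouchitté and Todinca [6]. The backward check of a computation table is due to Chandra, Kozen and Stockmeyer [8].

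## 8 Conclusion and Discussion

For equality-free and constant-free guarded theories of bounded width, the cost of a query is governed by the number of its types. The upper bound is attained by a uniform procedure. The lower bound holds for every query and every algorithm, including saturation-based ones. For query graphs, the cost is determined by the minimal separators.

Three questions remain.

1. *Small widths.* Theorem 22 leaves widths two to five open, and Theorems 10 and 16 use different widths for the same $h$. The upper bounds do apply at small widths. At width two, which covers $\mathcal{ALCHI}$, Theorem 21(1) gives ExpTime whenever the query graphs have polynomially many minimal separators, for example for all chordal graphs. We do not claim that this condition is necessary there.

2. *Datasets.* For arbitrary query classes with datasets, our lower bound uses $e_h$ and our upper bound uses $e_h^*$. A dataset can supply parts of a match that no theory of bounded width can generate, and we have no exact criterion for this case.

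3. *Saturation.* The list of types depends only on the query and the width, so it can be reused across theories and datasets. It would be useful to have a resolution calculus that introduces symbols for blocks only on demand and still meets the bound of Theorem 21(1).
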